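# Dominance preservation under random link disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csató (2015) proposed generalized distance sum to make accessibility sensitive to link disruptions. That index contains no model of disruptions, and for large values of its parameter it may rank a node below one that it dominates. This paper asks whether dominance is preserved when links really fail, independently and with a common probability, and nodes are ranked by their expected distance sum, with a finite penalty for disconnection.

For every failure probability in $(0,1)$, the answer is positive on complete networks satisfying triangle inequality, and also on unweighted graphs. It is negative on valued graphs with missing links, even for two nodes with the same neighbours. If link lengths are arbitrary independent random variables, the hazard rate order turns out to be the exact link-by-link condition under which one node is guaranteed to be at least as accessible as another.

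**JEL classification number:** D85, R40

**AMS classification number:** 60E15, 90B15, 91D30

## 1 Introduction

Subsection 1.1 states the question, Subsection 1.2 reviews related work, and Subsection 1.3 summarizes the results.

### 1.1 Motivation

A node *dominates* another if it is at least as close to every third node and closer to one of them. Csató (2015) requires an accessibility index to rank the dominating node higher. He also argues that distance sum is too narrow, because detours become relevant when shortest paths are disrupted.

His generalized distance sum pursues both goals through a system of linear equations. Its connection to disruptions is supported by examples. It preserves dominance if its parameter is below a bound depending on the network, and it may fail to do so for larger values.

It is natural to ask whether this conflict comes from the formula or from disruptions themselves. So let links fail at random, and average the distance sums of the damaged networks. *Does the resulting index preserve dominance?*

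The obvious argument does not work. Suppose that node $i$ dominates node $j$, and exchange the states of their links. A route from $j$ becomes a route from $i$ whose first link is no longer than before. However, the original route may have passed through $i$. Its image then uses two links of $j$, which may be longer or missing. A dominated node benefits from having the better node as a transit point.

### 1.2 Some related results

On unweighted graphs, dominance is strict neighbourhood inclusion. Schoch and Brandes (2016) show that standard centrality indices respect neighbourhood inclusion, and propose this as the defining feature of centrality. Further axiomatic results on distance-based indices are given by Boldi and Vigna (2014), Skibski (2023), and Boldi et al. (2024). They concern deterministic graphs and cannot simply be averaged, since failures destroy dominance.

The index studied here is not new. Shortest paths in random networks are analysed by Frank (1969), and expected total distance is the objective in the stochastic median problem of Mirchandani and Odoni (1979). Pfeiffer and Neville (2011) discuss centrality in graphs with uncertain links. We know of no earlier result on whether expected distance sum preserves dominance.

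Percolation theory suggests caution. Monotonicity of expected travel times is delicate even on lattices (Gouéré, 2012), and the similarly intuitive bunkbed conjecture is false (Gladkov, Pak and Zimin, 2024).

### 1.3 Aims and tools

Travel times may be transformed by a nondecreasing *impedance function* before they are summed. For every failure probability $0<p<1$, the answer to our question is as follows.

| Networks | Expected distance sum | Other impedance functions |
|---|---|---|
| Complete, with triangle inequality | Yes (Theorem 1) | Yes if strictly increasing and concave (Theorem 1); no for a threshold (Proposition 1) |
| Unweighted | Yes (Proposition 2) | Yes if strictly increasing (Proposition 2) |
| Valued, with missing links | No (Theorem 3) | No (Theorem 3) |

The first row is the model of Csató (2015), and the second contains his two detailed examples. In neither case is an upper bound on the parameter needed.

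The second row follows from a general comparison of travel times under the hazard rate order (Theorem 2). This also covers random delays with increasing hazard rate on any network (Proposition 3). Theorem 4 shows that the hazard rate order cannot be replaced by a weaker relation between distributions.

Theorem 1 rests on an injection that reroutes shortest paths. Moving links between two nodes is a familiar device in reliability theory (Kelmans, 1981), but the injection here depends on triangle inequality. The proof of Theorem 2 adapts the idea of cluster swapping (Sheffield, 2005), surveyed by Cohen-Alloro and Peled (2017).

Section 2 introduces the index and treats complete networks. Section 3 allows missing links. Section 4 concludes.

## 2 Expected distance sum on complete networks

This section shows that triangle inequality and the presence of all links together protect dominance.

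### 2.1 The model

**Definition 1.** *Transportation network*: A triple $(N,D,E)$ such that

- $(N,E)$ is a connected simple graph with $n\ge 3$ nodes;
- $D=(d_{k\ell})$ is a symmetric matrix with zero diagonal and positive entries elsewhere;
- if each link $uv\in E$ has length $d_{uv}$, then $d_{k\ell}$ is the length of a shortest path between $k$ and $\ell$, for all $k,\ell\in N$.

The network is *complete* if every pair of nodes is a link. The last condition is then just triangle inequality. It is *unweighted* if every link has length one. The distance sum of node $i$ is $d_i^\Sigma=\sum_t d_{it}$.

**Definition 2.** *Dominance*: Node $i$ dominates node $j$ if

1. $d_{ik}\le d_{jk}$ for all $k\neq i,j$, and at least one of these inequalities is strict;
2. $jk\in E$ implies $ik\in E$ for all $k\ne i,j$.

The first condition is Csató's definition. It implies the second on complete and on unweighted networks. Elsewhere, adding the second condition only strengthens our negative result.

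**Definition 3.** *Dominance preservation* ($DP$): An index $f$ satisfies $DP$ on a class of networks if, in each of them, $f_i<f_j$ whenever $i$ dominates $j$.

**Notation 1.** Each link is *closed* with probability $p\in(0,1)$ and *open* with probability $q=1-p$, independently of the others. The *travel time* $T_{it}$ is the length of a shortest open path between $i$ and $t$, or $\infty$ if there is none.

**Definition 4.** *Expected distance sum*: An *impedance function* is a nondecreasing map $\varphi:(0,\infty]\to\mathbb R$. It defines the index
$$e_i^\varphi=\sum_{t\ne i}\mathbb E\,\varphi(T_{it}).$$
Expected distance sum, denoted by $e_i$, is given by $\varphi(x)=\min\{x,M\}$, where $M$ is the total length of all links.

Thus a connected pair contributes its travel time and a disconnected pair the penalty $M$. Any larger penalty would do in what follows. The choices $\varphi(x)=-1/x$ and $\varphi(x)=-\beta^x$, $0<\beta<1$, give expected harmonic and decay centrality with reversed sign. We call $\varphi$ *concave* if it is concave on $(0,\infty)$, as these three functions are.

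Expected distance sum is anonymous and homogeneous, and it tends to distance sum as $p\to0$. Unlike distance sum, it takes links between other nodes into account.

**Example 1.** Example 2 of Csató (2015) compares two complete networks,
$$D=\begin{bmatrix}0&2&1&2&4\\2&0&2&1&4\\1&2&0&2&3\\2&1&2&0&c\\4&4&3&c&0\end{bmatrix},\qquad c\in\{3,4\}.$$
Nodes 1 and 2 are symmetric if $c=3$, and he argues that node 1 should be more accessible if $c=4$. A single failure affects $T_{it}$ only if it hits the link $it$, so
$$e_i=d_i^\Sigma+p\sum_{t\ne i}\Big(\min_{k\ne i,t}(d_{ik}+d_{kt})-d_{it}\Big)+O(p^2).$$
For $c=4$, this gives $e_1=9+5p+O(p^2)$ and $e_2=9+6p+O(p^2)$. Rare failures break the tie in the intended direction.

### 2.2 Connection to dominance preservation

Call a complete network *generic* if different paths have different lengths. Each link is then strictly shorter than any other path between its ends. Consequently:

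$(*)$ *An open link joining two nodes of a shortest open path belongs to that path.*

**Notation 2.** Fix two nodes $t,i$ of a generic complete network. For a set $\omega$ of open links, $\gamma(\omega)$ is the shortest open path from $t$ to $i$, and $T(\omega)$ is its length. If there is no such path, then $\gamma(\omega)=\emptyset$ and $T(\omega)=\infty$.

The following lemma implies that this path is at least as likely to use a link $i\ell$ as a link $j\ell$. No relation between $i$ and $j$ is assumed.

**Lemma 1.** *Let $t,i,j,\ell$ be distinct nodes of a generic complete network, and let*
$$\mathcal A=\{\omega: j\ell\in\gamma(\omega),\ i\ell\notin\gamma(\omega)\},\qquad \mathcal B=\{\omega: i\ell\in\gamma(\omega),\ j\ell\notin\gamma(\omega)\}.$$
*There is an injection $\omega\mapsto\omega'$ from $\mathcal A$ to $\mathcal B$ with $|\omega'|=|\omega|$ and $T(\omega')<T(\omega)$.*

*Proof.* For $v\ne j,\ell$, let $h(v)$ and $g(v)$ be the distances from $v$ to $t$ and to $i$, respectively, along open links incident to neither $j$ nor $\ell$. Only links incident to $j$ or $\ell$ will be changed, so $h$ and $g$ are the same for $\omega$ and $\omega'$. With $\min\emptyset=\infty$, put
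$$K_j(\omega)=\min\{d_{jv}+g(v): v\ne j,\ell,\ jv\in\omega\},$$
$$K_\ell(\omega)=\min\{d_{\ell v}+g(v): v\ne i,j,\ell,\ \ell v\in\omega\}.$$
Neither quantity depends on the states of $j\ell$ and $i\ell$.

Let $\omega\in\mathcal A$ and $\gamma=\gamma(\omega)$. The link $i\ell$ is closed by $(*)$. There are two cases.

*Case 1: $\gamma$ goes from $\ell$ to $j$.* Obtain $\omega'$ by closing $j\ell$ and opening $i\ell$. Following $\gamma$ to $\ell$ and then taking the link to $i$ shows that $T(\omega')<T(\omega)$. Hence $\gamma(\omega')$ uses the new link, and $\omega'\in\mathcal B$. The map is clearly injective in this case.

The part of $\gamma$ after $j$ has length $K_j(\omega)$. Its part after $\ell$ is a shortest open path, so $d_{\ell j}+K_j(\omega)\le K_\ell(\omega)$. Therefore
$$K_j(\omega')<K_\ell(\omega').\tag{1}$$

*Case 2: $\gamma$ goes from $j$ to $\ell$.* Let $m$ be the predecessor of $j$ on $\gamma$, possibly $m=t$. The link $m\ell$ is closed by $(*)$. Obtain $\omega'$ by closing $mj$ and $j\ell$, and opening $m\ell$ and $i\ell$.

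Following $\gamma$ to $m$ and then going through $\ell$ directly to $i$ shows that $T(\omega')<T(\omega)$. Hence $\gamma(\omega')$ uses a new link and visits $\ell$. It contains $i\ell$ by $(*)$, so $\omega'\in\mathcal B$.

The part of $\gamma$ after $\ell$ has length $K_\ell(\omega)$, and $d_{j\ell}+K_\ell(\omega)\le K_j(\omega)$. The change cannot increase $K_\ell$ or decrease $K_j$. Therefore
$$K_\ell(\omega')<K_j(\omega').\tag{2}$$

By (1) and (2), the two cases have disjoint images. It remains to recover $m$ from $\omega'$ in Case 2. If $v\notin\{i,j,\ell,m\}$ and $v\ell\in\omega'$, then $v\ell\in\omega$. Since $\gamma$ reaches $\ell$ by a shortest open path, either $h(v)=\infty$ or
$$h(m)+d_{mj}+d_{j\ell}\le h(v)+d_{v\ell}<h(v)+d_{vj}+d_{j\ell}.$$
Thus $m$ is the unique minimizer of $h(v)+d_{vj}$ among the nodes $v\notin\{i,j,\ell\}$ with $v\ell\in\omega'$. ∎

**Theorem 1.** *Consider a complete network with $d_{ik}\le d_{jk}$ for all $k\ne i,j$. For every $0<p<1$, every concave impedance function $\varphi$, and every $t\ne i,j$,*
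$$\mathbb E\,\varphi(T_{jt})-\mathbb E\,\varphi(T_{it})\ \ge\ (1-p)^2\big[\varphi(d_{jt})-\varphi(d_{it})\big].\tag{3}$$
*In particular, $e_j-e_i\ge(1-p)^2\,(d_j^\Sigma-d_i^\Sigma)$. Hence expected distance sum satisfies $DP$ on complete networks, and so does $e^\varphi$ if $\varphi$ is concave and strictly increasing.*

*Proof.* Fix $\varphi$. Take a generic matrix $D^*$ with off-diagonal entries in $(1,2)$ and $d^*_{ik}<d^*_{jk}$ for $k\ne i,j$. The matrices $D+\varepsilon D^*$, $\varepsilon>0$, satisfy the assumptions, and all but finitely many of them are generic. Both sides of (3) are continuous in $D$, so we may assume that $D$ is generic.

We exchange the positions of $i$ and $j$ gradually. For $\ell\ne i,j$ and $0\le\theta\le1$, put $\delta_\ell=d_{j\ell}-d_{i\ell}\ge 0$ and
$$d^\theta_{i\ell}=d_{i\ell}+\theta\delta_\ell,\qquad d^\theta_{j\ell}=d_{j\ell}-\theta\delta_\ell,$$
leaving the other distances unchanged. Then $D^1$ is a relabelling of $D$, and $D^\theta=(1-\theta)D+\theta D^1$ satisfies triangle inequality. It is generic for all but finitely many $\theta$.

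Let $\gamma$ and $T$ refer to $D^\theta$, and put $\Phi(\theta)=\mathbb E\,\varphi(T)$. The left-hand side of (3) is $\Phi(1)-\Phi(0)$.

For each $\omega$, the travel time is either identically infinite or a positive, piecewise affine function of $\theta$. On $(0,\infty)$, the function $\varphi$ is locally Lipschitz, and its right derivative $\varphi'$ is nonnegative and nonincreasing. So $\Phi$ is absolutely continuous and, with $\varphi'(\infty)=0$, for almost every $\theta$,
$$\Phi'(\theta)=\sum_{\ell\ne i,j}\delta_\ell\,\mathbb E\Big[\varphi'(T)\big(\mathbf 1\{i\ell\in\gamma\}-\mathbf 1\{j\ell\in\gamma\}\big)\Big].$$

- For $\ell\ne t$, the expectation equals $\mathbb E[\varphi'(T)\mathbf 1_{\mathcal B}]-\mathbb E[\varphi'(T)\mathbf 1_{\mathcal A}]$. It is nonnegative because the injection of Lemma 1 preserves probability and does not decrease $\varphi'(T)$.
- For $\ell=t$, note that $\gamma$ is the link $it$ whenever this link is open. The event $jt\in\gamma$ therefore requires $jt$ to be open and $it$ to be closed. As $T\ge d^\theta_{it}$, the expectation is at least $(q-pq)\varphi'(d^\theta_{it})=q^2\varphi'(d^\theta_{it})$.

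Hence $\Phi'(\theta)\ge q^2\delta_t\,\varphi'(d_{it}+\theta\delta_t)$, and integration gives (3). The other claims follow by summing over $t$, since $T_{ij}=T_{ji}$. ∎

**Remark 1.** The proof works whenever the probability of $\omega$ depends only on $|\omega|$, for instance if a fixed number of uniformly chosen links fail. The factor $(1-p)^2$ is then replaced by the probability that two given links are both open.

### 2.3 The role of concavity

Accessibility is often measured by the number of nodes that can be reached within a time limit. This corresponds to a threshold impedance function, which is not concave.

**Proposition 1.** *For every $0<p<1$, there are a complete network and a time limit such that node $i$ dominates node $j$, but the expected number of nodes reached within the limit is larger for $j$.*

*Proof.* Take five nodes $i,j,k,\ell,m$ and $W$ remote nodes at distance $20$ from each other. The remaining distances are given below, where $t$ is any remote node.

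| | $j$ | $k$ | $\ell$ | $m$ | $t$ |
|---|---|---|---|---|---|
| $i$ | 4 | 4 | 4 | 10 | 20 |
| $j$ | | 5 | 4 | 10 | 20 |
| $k$ | | | 4 | 6 | 22 |
| $\ell$ | | | | 10 | 22 |
| $m$ | | | | | 20 |

Triangle inequality holds, and $i$ dominates $j$. Let the limit be $32$, and write $\{u,v\}=\{i,j\}$. For both choices of $u$, the following paths from $t$ to $u$ meet the limit: $tmu$, $tmku$, and all paths with at most three links inside $\{t,v,k,\ell,u\}$. Exactly one further path does so. It is $tvk\ell u$ if $u=j$, and $tv\ell ku$ if $u=i$.

The common list contains an open path with the same probability in both cases. It remains to compare the probabilities that only the further path is open. Its four links must be open, and the other six links among its nodes must be closed. In addition, neither $tmu$ nor $tmku$ may be open. The link $ku$ is closed if $u=j$ and open if $u=i$. Thus
$$\mathbb P(T_{jt}\le32)-\mathbb P(T_{it}\le32)=q^4p^6\Big[(1-q^2)-\big(1-q(1-p^2)\big)\Big]=p^7q^6.$$
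The nodes $k,\ell,m$ contribute at most $3$ in favour of $i$, so any $W>3/(p^7q^6)$ suffices. ∎

## 3 Networks with missing links

Lemma 1 needs shortcuts that an incomplete network may lack. A different argument is given in Subsection 3.1, and its limits are determined in Subsection 3.2.

### 3.1 A sufficient condition

**Definition 5.** *Random network*: A finite set $N$ with independent random lengths $L_{k\ell}\in(0,\infty]$, one for each unordered pair of nodes. The travel time $T_{it}$ is the smallest length of a path between $i$ and $t$.

Missing and closed links have infinite length.

**Definition 6.** *Hazard rate order*: For random variables $a,b$ with values in $(0,\infty]$, we write $a\le_{hr}b$ if
$$\mathbb P(a>x)\,\mathbb P(b>y)\ge\mathbb P(a>y)\,\mathbb P(b>x)\qquad\text{for all }0\le x\le y<\infty.\tag{4}$$

This standard order holds, for instance, if $a$ and $b$ have the same distribution, or if $b=\infty$.

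**Theorem 2.** *If $L_{ik}\le_{hr}L_{jk}$ for all $k\ne i,j$ in a random network, then*
$$\mathbb P(T_{it}>r)\le\mathbb P(T_{jt}>r)\qquad\text{for all }t\ne i,j\text{ and }0\le r<\infty.$$

*Proof.* Rounding all lengths up to multiples of $\varepsilon$ preserves (4) and increases travel times by at most $n\varepsilon$. The statement for rounded lengths therefore gives $\mathbb P(T_{it}>r+n\varepsilon)\le\mathbb P(T_{jt}>r)$, and we can let $\varepsilon\to0$. So assume that all finite lengths are multiples of $\varepsilon$.

Let $k,\ell$ range over $N\setminus\{i,j\}$. Write $a_k=L_{ik}$, $b_k=L_{jk}$, and $\mu_k=\min\{a_k,b_k\}$.

*Step 1: one pair of links.* Let $x$ be a positive multiple of $\varepsilon$ and $x\le y<\infty$. Inequality (4) at $(x-\varepsilon,x)$ gives
$$\mathbb P(a_k=x)\,\mathbb P(b_k>x)\ge\mathbb P(b_k=x)\,\mathbb P(a_k>x).$$
Multiplying by $\mathbb P(a_k>y)/\mathbb P(a_k>x)$ and using (4) at $(x,y)$ yields
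$$\mathbb P(a_k=x)\,\mathbb P(b_k>y)\ge\mathbb P(b_k=x)\,\mathbb P(a_k>y),$$
which is trivial if $\mathbb P(a_k>x)=0$. In other words,
$$\mathbb P(\mu_k=x,\ b_k>y)\ge\mathbb P(\mu_k=x,\ a_k>y).\tag{5}$$
This is a known property of the hazard rate order; compare Shanthikumar and Yao (1991).

*Step 2: conditioning.* Condition on $L_{ij}$, on all lengths not involving $i$ or $j$, and on all $\mu_k$. The pairs $(a_k,b_k)$ remain independent. Let $\rho_{k\ell}$ be the travel time in the network without $i$ and $j$, with $\rho_{kk}=0$, and put
$$X=\min_k(\rho_{tk}+a_k),\quad Y=\min_k(\rho_{tk}+b_k),\quad Z=\min\Big\{L_{ij},\ \min_{k,\ell}(a_k+\rho_{k\ell}+b_\ell)\Big\}.$$
A path from $t$ to one of $i,j$ either avoids the other or passes through it. Hence
$$T_{it}=\min\{X,Y+Z\},\qquad T_{jt}=\min\{Y,X+Z\}.$$

The number $\tau=\min\{X,Y\}=\min_k(\rho_{tk}+\mu_k)$ is fixed by the conditioning. If $\tau>r$, both travel times exceed $r$. Otherwise, let $z=r-\tau$. Then
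$$\{T_{jt}>r\}=\{Y>r,\ Z>z\},\qquad\{T_{it}>r\}=\{X>r,\ Z>z\}.$$

*Step 3: factorization.* Let $S$ be the smallest set of nodes such that

- $k\in S$ if $\rho_{tk}+\mu_k\le r$;
- $k\in S$ if $\mu_\ell+\rho_{\ell k}+\mu_k\le z$ for some $\ell\in S$.

For $k\in S$, define
$$y_k=\max\Big\{r-\rho_{tk},\ \max_{\ell\in S}(z-\mu_\ell-\rho_{\ell k})\Big\}.$$
The set $S$ and these numbers are fixed by the conditioning, and $\mu_k\le y_k<\infty$.

Suppose that $Y>r$ and $Z>z$. Then $b_k>\mu_k$, and hence $a_k=\mu_k$, for every $k\in S$. For nodes added by the first rule, this follows from $Y>r$. For nodes added by the second, it follows inductively from $a_\ell=\mu_\ell$ and $Z>z$. The same two inequalities now give $b_k>y_k$ for all $k\in S$.

Conversely, suppose that $b_k>y_k$ for all $k\in S$. Then $a_k=\mu_k$ on $S$, and $Y>r$. Moreover, $a_k+\rho_{k\ell}+b_\ell>z$ if both $k,\ell\in S$. The last inequality also holds if exactly one of them is in $S$, by the second rule.

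Let $R$ be the event that $L_{ij}>z$ and $a_k+\rho_{k\ell}+b_\ell>z$ for all $k,\ell\notin S$. We have proved the first of the identities
$$\{T_{jt}>r\}=R\cap\bigcap_{k\in S}\{b_k>y_k\},\qquad \{T_{it}>r\}=R\cap\bigcap_{k\in S}\{a_k>y_k\}.$$
The second follows by exchanging $a$ and $b$, which leaves $R$ unchanged because $\rho$ is symmetric. The events in each intersection are conditionally independent. Comparing the factors by (5) and averaging over the conditioning completes the proof. ∎

**Proposition 2.** *For every $0<p<1$, expected distance sum satisfies $DP$ on unweighted networks. So does $e^\varphi$ for every strictly increasing impedance function $\varphi$.*

*Proof.* Let $i$ dominate $j$. For each $k\ne i,j$, either $L_{jk}=\infty$, or $L_{ik}$ and $L_{jk}$ have the same distribution. By Theorem 2, for each $t\ne i,j$ the two travel times can be coupled so that $T_{it}\le T_{jt}$. Thus $\mathbb E\,\varphi(T_{it})\le\mathbb E\,\varphi(T_{jt})$. This inequality is strict if $d_{it}<d_{jt}$, since $T_{it}=d_{it}$ with positive probability, while $T_{jt}\ge d_{jt}$ always holds. ∎

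Disruptions may also slow links down instead of closing them.

**Proposition 3.** *In any transportation network, let each link $k\ell$ have length $d_{k\ell}+\xi_{k\ell}$, where the delays are independent copies of a finite random variable $\xi\ge0$. Assume that the support of $\xi$ contains $0$ and that $H(x)=\mathbb P(\xi>x)$ is log-concave on $\mathbb R$. If $i$ dominates $j$, then $\sum_{t\ne i}\mathbb E\,T_{it}<\sum_{t\ne j}\mathbb E\,T_{jt}$.*

*Proof.* Log-concavity makes the expectations finite. For $d\le d'$ and $x\le y$, it also gives
$$H(x-d)\,H(y-d')\ge H(y-d)\,H(x-d'),$$
as the arguments on the left lie between those on the right and have the same sum. So Theorem 2 applies. If $d_{it}<d_{jt}$, then $T_{it}<d_{jt}$ with positive probability, while $T_{jt}\ge d_{jt}$. Strictness follows as before. ∎

The assumption on $H$ means that the hazard rate is nondecreasing. Exponential delays with any mean are an example.

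**Remark 2.** Failures of links with different lengths violate (4): for $x=d_{ik}<y=d_{jk}$, its two sides are $p^2$ and $p$. Theorem 1 is therefore not a special case of Theorem 2.

### 3.2 Two negative results

Both results use the following construction.

**Definition 7.** *Test network*: Let $0<\varepsilon<z$ and $0<q_0\le1$. A test network is a random network on the nodes $t,i,j,k,\ell,m$ with only these links:

- $ti$ and $tj$, of length $1$, each open with probability $q$;
- $ik$ and $jk$, of length $\varepsilon$, each open with probability $q$;
- $tk$, of length $1+z-\varepsilon$, open with probability $q_0$;
- $k\ell$, $i\ell$, $j\ell$, $\ell m$, $im$, $jm$, with arbitrary distributions subject to $L_{k\ell}+\min\{L_{i\ell},L_{j\ell},L_{\ell m}\}\ge2\varepsilon$.

**Notation 3.** In a test network, $Z$ is the travel time between $i$ and $j$ after deleting $t$. The event that $ik$ is open and $jk$ is closed is $O_i$, and $O_j$ is defined symmetrically. Finally,
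$$\zeta(s)=\mathbb P(Z>s\mid O_i)-\mathbb P(Z>s\mid O_j).$$

**Lemma 2.** *In a test network,*
$$\mathbb P(T_{jt}>1+s)-\mathbb P(T_{it}>1+s)=\begin{cases}0&\text{if }s<z,\\ p^2q^2q_0\,\zeta(s)&\text{if }z\le s<z+\varepsilon.\end{cases}$$

*Proof.* The case $s<0$ is trivial. Paths to $i$ or $j$ that begin with $tk\ell$ have length at least $1+z+\varepsilon$ and can be ignored.

If $0\le s<z$, or conditionally on $tk$ being closed, only paths beginning with $ti$ or $tj$ matter. Both probabilities then equal $p\,[p+q\,\mathbb P(Z>s)]$.

Let $z\le s<z+\varepsilon$, and condition on $tk$ being open. Then $T_{jt}>1+s$ if and only if $tj$ and $jk$ are closed and one of the following holds:

- $ti$ is open and $Z>s$;
- $ti$ is closed, and either $ik$ is closed or $Z>s-z$.

The event $Z>s-z$ does not depend on the links $ik$ and $jk$, since $s-z<\varepsilon$. So the conditional probability of $T_{jt}>1+s$ is
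$$pq\,\mathbb P(Z>s,\ jk\text{ closed})+p^3\big[p+q\,\mathbb P(Z>s-z)\big].$$
Subtract the corresponding expression for $T_{it}$. The second terms cancel, and so do the configurations with both $ik$ and $jk$ closed. What remains is $pq\cdot pq\,\zeta(s)$. ∎

**Theorem 3.** *For every $0<p<1$, there is a transportation network in which nodes $i$ and $j$ have the same neighbours, $i$ dominates $j$, and $e_i>e_j$. The same holds for $e^\varphi$ whenever the impedance function $\varphi$ is not constant on $(0,\infty)$.*

*Proof.* Start from the graph on $t,w,i,j,k,\ell,m$ with the following links.

| Length | Links |
|---|---|
| 1 | $ti,\ tj,\ ik,\ jk,\ k\ell,\ \ell m,\ i\ell$ |
| 2 | $tw,\ wk,\ im,\ jm,\ j\ell$ |

Nodes $i$ and $j$ differ only in the length of their link to $\ell$. If $twk$ is regarded as one link, this is a test network with $\varepsilon=1$, $z=4$, and $q_0=q^2$.

Let $4\le s<5$. The paths from $i$ to $j$ that avoid $t$ and have length at most $s$ are
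$$ikj,\quad i\ell j,\quad imj,\quad ik\ell j,\quad i\ell kj,\quad i\ell mj.$$
Hence $Z>s$ means that

- given $O_i$, none of $i\ell j$, $imj$, $k\ell j$, $i\ell mj$ is open;
- given $O_j$, none of $i\ell j$, $imj$, $i\ell k$, $i\ell mj$ is open.

By symmetry, the probability that none of the first three paths is open is the same in both lists. In the first list, only the fourth path is open with probability $q^3p^2$, because $j\ell$ and $im$ must be closed. In the second list, $k\ell$ must be closed too, which gives $q^3p^3$. Thus $\zeta(s)=-q^3p^2+q^3p^3=-p^2q^4$.

Finite travel times are integers. By Lemma 2, the distribution of $\min\{T_{it},6\}$ arises from that of $\min\{T_{jt},6\}$ by moving probability $p^4q^8$ from $5$ to $6$.

Add $K$ relay nodes, each joined to $t$, $i$, and $j$ by links of length $3$. The truncated travel times do not change, and each of $T_{it},T_{jt}$ now exceeds $6$ with probability at most $(1-q^2)^K$. Their finite values are bounded independently of $K$, since a path from $t$ to $i$ or $j$ contains at most two relays. Finally, attach $W$ leaves to $t$ by links of length $1$.

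Every link is a shortest path between its ends, so this is a transportation network. Node $i$ has the same neighbours as $j$, none of its links is longer, and $d_{i\ell}=1<2=d_{j\ell}$. Hence $i$ dominates $j$.

For $v\ne i,j$, let $\Delta_v=\mathbb E\,\varphi(T_{iv})-\mathbb E\,\varphi(T_{jv})$. The two travel times are infinite with equal probability, so $\varphi(\infty)$ cancels. For expected distance sum, we may therefore compute with $\varphi(x)=x$ on finite values, regardless of $M$.

Assume that $\varphi(6)<\varphi(7)$. For a leaf $v$, the number $\Delta_v$ does not depend on $W$, and
$$\Delta_v\to q\cdot p^4q^8\,[\varphi(7)-\varphi(6)]>0\qquad\text{as }K\to\infty.$$
Fix $K$ such that $\Delta_v>0$. The contributions of the other nodes do not depend on $W$ either, so $e_i^\varphi>e_j^\varphi$ for large $W$.

Any nondecreasing $\varphi$ that is not constant on $(0,\infty)$ satisfies $\varphi(6c)<\varphi(7c)$ for some $c>0$. Multiplying all lengths by $c$ gives the general case. ∎

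The last result is a converse to Theorem 2. A single pair of links violating (4) can reverse the ranking.

**Theorem 4.** *Let $a,b$ take values in $(0,\infty]$, and suppose that $a\le_{hr}b$ does not hold. Then there is a random network with bounded travel times such that*

1. *$L_{i\ell}$ is distributed as $a$ and $L_{j\ell}$ as $b$ for some node $\ell$;*
2. *$L_{iv}$ and $L_{jv}$ have the same distribution for all $v\ne i,j,\ell$;*
3. *$\sum_{v\ne i}\mathbb E\,T_{iv}>\sum_{v\ne j}\mathbb E\,T_{jv}$.*

*Proof.* By right continuity, (4) fails at some $0<x<y$ that are not atoms of either distribution. Let $0<\varepsilon<\min\{x/2,\ y-x\}$. Take the test network with $q=1/2$, $q_0=1$, $z=x+y$, and
$$L_{k\ell}=x,\qquad L_{\ell m}=\varepsilon,\qquad L_{im}=L_{jm}=y,\qquad L_{i\ell}=a,\qquad L_{j\ell}=b,$$
where $a$ and $b$ are independent. On $O_i$,
$$Z=\min\{a+b,\ \ a+\varepsilon+y,\ \ \varepsilon+x+b,\ \ y+\varepsilon+b,\ \ 2y,\ \ x+y+2\varepsilon\}.$$

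Let $z\le s<z+\varepsilon$. The inequality $Z>s$ holds if $a>x$ and $b>y+\varepsilon$, and it implies $a>x-\varepsilon$ and $b>y-\varepsilon$. On $O_j$, the same is true with $a$ and $b$ exchanged. As $\varepsilon\to0$, uniformly in $s$,
$$\zeta(s)\to\mathbb P(a>x)\,\mathbb P(b>y)-\mathbb P(a>y)\,\mathbb P(b>x)<0.$$

Fix a small $\varepsilon$ and put $r=1+z+\varepsilon$. Integrating the formula of Lemma 2 gives $\mathbb E\min\{T_{it},r\}>\mathbb E\min\{T_{jt},r\}$.

Add a node joined to $t$, $i$, and $j$ by links of fixed length $r/2$. This replaces $T_{it}$ and $T_{jt}$ by their minima with $r$. Then attach sufficiently many leaves to $t$ by links of fixed length to obtain the third property. The links of fixed length connect all nodes, so travel times are bounded. ∎

## 4 Concluding remarks

Sensitivity to link disruptions does not in itself conflict with dominance preservation. On both kinds of networks used by Csató (2015), expected distance sum preserves dominance at every failure probability. Its parameter can therefore be chosen to match the actual risk of failure. The price is computational: the index is an average over all sets of open links and will usually have to be estimated by sampling.

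The two positive results have different causes. Complete networks offer shortcuts, while in unweighted networks corresponding links have the same distribution. A valued network with missing links may lack both features, and then a dominating node can be less accessible in expectation.

Two questions remain open. It is not known whether expected travel times preserve dominance on complete networks under all independent, identically distributed delays, as the network of Theorem 4 is not of this kind. The reversals constructed above are also small, and it would be useful to know how large $e_i/e_j$ can be when $i$ dominates $j$.
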